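# Undecidability of Second-Order Optimality Conditions in Variational Problems with Three Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the simultaneous minimization of several quadratic integral functionals with constant coefficients over vector functions vanishing at the ends of $[0,\pi]$. For three criteria with integer coefficients and a sufficiently large fixed number of unknown functions, we prove that no algorithm decides whether zero is a Pareto minimum. The same holds for the second-order necessary condition and for the first-order conditions in terms of derivative vectors. With real coefficients, every closed cone in $\mathbb R^d$ is a linear section of the cone of derivative vectors of such a problem with $d+3$ criteria. Assuming Schanuel's conjecture, we show that weak Pareto minimality is decidable for two criteria, and for any number of criteria that all satisfy the strengthened Legendre condition.

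**Keywords:** vector optimization, derivative vectors, second variation, Jacobi condition, Hilbert's tenth problem.

## 1. INTRODUCTION

This paper concerns the possibility of verifying optimality conditions in the following vector problem of the calculus of variations.

Let $Q_n:=H^1_0([0,\pi];\mathbb R^n)$. By a *quadratic mapping* we mean a mapping $F:Q_n\to\mathbb R^m$ of the form
$$F(x)=\int_0^\pi L(x(\tau),\dot x(\tau))\,d\tau,$$
where $L_1,\dots,L_m$ are quadratic forms with constant coefficients. We call $F$ *integer* if these coefficients are integers. The criterion $F_i$ satisfies the *Legendre condition* if $L_i(0,\cdot)$ is nonnegative, and the *strengthened Legendre condition* if this form is positive definite.

The space $\mathbb R^m$ is ordered by the relation $y_1\prec y_2\iff y_2-y_1\in P$, where $P$ is an asymmetric convex cone with nonempty interior. The Pareto order corresponds to $P=\mathbb R^m_+\setminus\{0\}$. Let $P^+$ be the conjugate cone, and let $B^+$ be a compact base of it.

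We use the terminology of Bakhtin and Gorokhovik [1]. A point $x^0$ is a point of *local weak $\prec$-minimum*, *local $\prec$-minimum*, or *local strong $\prec$-minimum* if, for $x$ near $x^0$, the vector $F(x^0)-F(x)$ lies outside $\operatorname{int}P$, $P$, or $\operatorname{cl}P\setminus\{0\}$, respectively. The cone $DF(x^0)$ of *derivative vectors* consists of the limits of $t_\nu^{-1}(F(x_\nu)-F(x^0))$, where $x_\nu\to x^0$ and $t_\nu\to+0$. For continuous mappings of any metric space to $\mathbb R^m$, it is shown in [1] that
$$DF(x^0)\cap(-\operatorname{int}P)=\varnothing\tag{1}$$
is necessary for a local weak minimum, and that
$$DF(x^0)\cap(-\operatorname{cl}P)=\{0\}\tag{2}$$
is sufficient for a local strong minimum. We always take $x^0=0$. Since $F'(0)=0$, the second-order necessary condition [1, Corollary 2] becomes
$$\max_{y^*\in B^+}y^*\big(F''(0)[h,h]\big)\ge0\quad\text{for all }h\in Q_n.\tag{3}$$
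Conditions of this form, with a multiplier depending on the direction, are also basic in constrained scalar optimization [2].

For $m=1$, inequality (3) is tested by the classical conditions of Legendre and Jacobi. Our aim is to find out whether an effective test exists for several criteria.

Several known results would suggest that it does. The joint range of two quadratic forms is convex [3], so a single multiplier suffices for $m=2$. For three forms in at least three variables, convexity persists if some linear combination is positive definite [4]. For shift-invariant forms on a half-line, the closure of the joint range is convex for every $m$ [5]. In finite dimensions, systems with a fixed number of quadratic constraints can be tested in polynomial time [6, 7]. There are also a topological theory of quadratic mappings [8] and, under Legendre-type assumptions, a conjugate point theory for conditions like (3) [9].

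We prove the following statements.

(*i*) If $\dim P^+\ge3$, in particular for three Pareto criteria, then conditions (1)–(3) and all three kinds of minimality are undecidable for integer quadratic mappings with a certain fixed $n$ (Theorem 2 and Corollary 1).

(*ii*) For every closed cone $K\subset\mathbb R^d$, there is a quadratic mapping with $d+3$ components and real coefficients such that $DF(0)\cap(\mathbb R^d\times\{0\})=K\times\{0\}$ (Theorem 3).

(*iii*) If Schanuel's conjecture holds, then weak Pareto minimality is decidable for integer quadratic mappings with $m\le2$. It is then also decidable for arbitrary $m$ when every criterion satisfies the strengthened Legendre condition (Theorem 4).

Statements (*i*) and (*ii*) are unconditional. The proof of (*i*) uses the length $\pi$ of the interval. By rescaling, it applies to $[0,1]$ with coefficients in $\mathbb Z[\pi]$, but we make no claim about integer coefficients on $[0,1]$.

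The source of undecidability is the Davis–Putnam–Robinson–Matiyasevich theorem [10]. It says that, for every recursively enumerable set $\Sigma\subset\mathbb Z$, there is an integer polynomial $D$ such that
$$a\in\Sigma\iff D(a,q)=0\ \text{ for some }q\in\mathbb Z^l.\tag{4}$$
Its use in analysis is classical; see [11, 12] for elementary functions and [13, 14] for algebraic differential equations. In our problem the Euler equations are linear, and three criteria provide only one real parameter for the coding. The idea of coding a tuple of integers by one real number with the help of sines is due to Richardson [11]. The one-variable codings in [11, 12] contain nested sines, which our linear equations do not produce. Lemma 2 gives a coding without nesting.

## 2. RANGES OF QUADRATIC MAPPINGS

**Proposition 1.** *For a quadratic mapping, $DF(0)=\operatorname{cl}F(Q_n)$. Conditions* (1) *and* (3) *and the local weak $\prec$-minimality of zero are each equivalent to $F(Q_n)\cap(-\operatorname{int}P)=\varnothing$.*

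**Proof.** The identity $t^{-1}F(x)=F(x/\sqrt t)$ gives $DF(0)\subset\operatorname{cl}F(Q_n)$. If $F(h_\nu)\to y$, choose $t_\nu\to+0$ with $\sqrt{t_\nu}\,h_\nu\to0$. This shows that $y\in DF(0)$. The remaining assertions follow from homogeneity, the equality $F''(0)[h,h]=2F(h)$, and the fact that $-\operatorname{int}P$ is the open set on which all $y^*\in B^+$ are negative. □

Let $\mathbb S\cong\mathbb R^3$ be the space of symmetric $2\times2$ matrices, and let $I$ be the identity matrix. Put
$$\mathcal N:=\{X\in\mathbb S\mid\lambda_{\max}(X)\ge0\}.$$
This closed nonconvex cone is the complement of the set of negative definite matrices.

**Example 1.** Define an integer quadratic mapping $V:Q_2\to\mathbb S$ by
$$V(s):=\int_0^\pi\big((|\dot s|^2-|s|^2)I-ss^{\mathsf T}\big)\,d\tau .$$
Then $V(Q_2)=\mathcal N$. Indeed, for $s=\sum_{k\ge1}s_k\sin k\tau$,
$$\frac2\pi V(s)=-s_1s_1^{\mathsf T}+\sum_{k\ge2}\big((k^2-1)|s_k|^2I-s_ks_k^{\mathsf T}\big).$$
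The first term has largest eigenvalue zero, and the other terms are positive semidefinite. Hence, $V(s)\in\mathcal N$. Conversely, for $X\in\mathcal N$, choose $c\ge0$ such that $\frac2\pi X-c\operatorname{diag}(2,3)$ has largest eigenvalue zero. This matrix has the form $-s_1s_1^{\mathsf T}$, and it remains to take $s_2=(\sqrt c,0)$ and $s_k=0$ for $k>2$.

**Lemma 1.** *Let $M:Q_n\to\mathbb S$ be a quadratic mapping, and define $\Phi(x,s):=M(x)+V(s)$ on $Q_{n+2}$. If all the matrices $M(x)$ are positive semidefinite, then the range of $\Phi$ is $\mathcal N$. Otherwise, it is $\mathbb S$.*

**Proof.** The range equals $M(Q_n)+\mathcal N$, which gives the first assertion. Suppose that $M(x)$ has a negative eigenvalue. Then, for any $X\in\mathbb S$, we have $X-M(cx)=X-c^2M(x)\in\mathcal N$ for large $c$. □

It therefore suffices to study the least eigenvalue of a quadratic mapping with values in $\mathbb S$.

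## 3. INTEGER POINTS AND PENCILS OF DIFFERENTIAL OPERATORS

In this section, $\mathbb K$ is either $\mathbb Q$ or $\mathbb R$. We write $\|\cdot\|$ for the $L^2$ norm on $[0,\pi]$, identify vectors with constant functions, and put $\langle t\rangle:=(1+t^2)^{1/2}$. The letter $C$ denotes positive constants independent of $t$ and of the unknown functions.

Fix $k\ge1$. For $t\in\mathbb R$ and $j=1,\dots,k+1$, define
$$\omega_j:=t^{2^{j-1}},\qquad \xi_j(t):=\frac2\pi\,\omega_j\sin\pi\omega_j,$$
and put $\xi:=(\xi_1,\dots,\xi_k)$ and $\eta:=1+\xi_1^2+\dots+\xi_{k+1}^2$.

**Lemma 2.** (a) *For all $t\in\mathbb R$, we have $|t|\operatorname{dist}(\xi(t),\mathbb Z^k)\le C\eta(t)$.*

(b) *For each $p\in\mathbb Z^k$, there is a sequence $t_\nu\to+\infty$ such that $\xi(t_\nu)\to p$ and $\eta(t_\nu)$ is bounded.*

**Proof.** (a) Since $\eta\ge1$, we may assume that $|t|\ge1$. Then $|\omega_j|\ge|t|$. Write $\omega_j=n_j+\delta_j$, where $n_j\in\mathbb Z$ and $|\delta_j|\le1/2$. We have
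$$\xi_j=(-1)^{n_j}\frac2\pi\,\omega_j\sin\pi\delta_j,\qquad |\omega_j\delta_j|\le|\xi_j|.$$
The relation $\omega_{j+1}=\omega_j^2$ yields
$$n_{j+1}-n_j^2=2\omega_j\delta_j-\delta_j^2-\delta_{j+1}.$$
Using $|\sin\theta-\theta|\le|\theta|^3/6$, we obtain
$$\big|\xi_j-(-1)^{n_j}(n_{j+1}-n_j^2)\big|\le4|\omega_j||\delta_j|^3+\delta_j^2+|\delta_{j+1}|.\tag{5}$$
The right-hand side is at most $(2\xi_j^2+|\xi_j|+|\xi_{j+1}|)/|t|$, which proves (a).

(b) For a large integer $\nu$, put
$$n_1:=\nu,\qquad n_{j+1}:=n_j^2+(-1)^{n_j}p_j,\qquad t_\nu:=n_{k+1}^{1/2^k}.$$
Every $n_j$ tends to $+\infty$ with $\nu$. The numbers $\delta_j:=\omega_j-n_j$ satisfy
$$\delta_{k+1}=0,\qquad \delta_j(\omega_j+n_j)=(-1)^{n_j}p_j+\delta_{j+1}.$$
By downward induction, $\delta_j\to0$ and $\omega_j\delta_j$ is bounded. Now (5) gives $\xi_j(t_\nu)\to p_j$ for $j\le k$, while $\xi_{k+1}(t_\nu)=0$. □

We next reproduce these functions by linear boundary value problems. For the moment, the ends of the unknown functions are free.

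**Definition 1.** An *elementary operator* on $H^1([0,\pi];\mathbb R^r)$ is an operator with values in a space of vector $L^2$ functions that has the form
$$Au=A_1\dot u+A_2u+A_3u(0)+A_4u(\pi),\tag{6}$$
where $A_1,\dots,A_4$ are matrices over $\mathbb K$. If $A_1=A_2=0$, we call $A$ an *end-point form* and regard its values as vectors.

Let $\mathcal R$ be the $\mathbb K$-algebra of functions of $t$ generated by $1$, $t$, $1/\pi$, and $\sin(\pi t^N)$, $N\ge1$. All its elements have at most polynomial growth, and it contains $\xi_j$ and $\eta$.

**Lemma 3.** *For every $\psi\in\mathcal R^d$, there exist elementary operators $A,B$ and an $\mathbb R^d$-valued end-point form $Z$ with the following properties for all $t\in\mathbb R$:*

(a) *$\operatorname{dist}(Zu,\mathbb R\psi(t))\le C\langle t\rangle^{-1}\|(A+tB)u\|$ for all $u$;*

(b) *there is a function $u$ such that $(A+tB)u=0$ and $Zu=\psi(t)$.*

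**Proof.** Call a scalar or vector function $f(t)$ *representable* if there are a pencil $A+tB$, end-point forms $\mathrm{in}$ (scalar) and $\mathrm{out}$, and an integer $N\ge1$ such that
$$|\mathrm{out}(u)-f(t)\,\mathrm{in}(u)|\le C\langle t\rangle^N\|(A+tB)u\|\quad\text{for all }t,u,\tag{7}$$
and, for every $t$, the kernel of $A+tB$ contains an element with $\mathrm{in}(u)=1$.

We specify a pencil by listing its rows, which we call residuals. A numerical unknown is understood as the value at $0$ of an additional component of $u$. A complex-valued unknown is understood as a pair of real ones.

A constant $c\in\mathbb K$ and the function $t$ are represented by numerical unknowns $\mathrm{in}$ and $\mathrm{out}$ with the residual $\mathrm{out}-c\,\mathrm{in}$ or $\mathrm{out}-t\,\mathrm{in}$. For $1/\pi$, take a function $w$, a numerical unknown $\mathrm{out}$, the residual $\dot w-\mathrm{out}$, and $\mathrm{in}:=w(\pi)-w(0)$.

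For $\sin(\pi t^N)$, take complex-valued functions $w_0,\dots,w_N$ with the residuals
$$w_j-tw_{j-1}\ \ (1\le j\le N),\qquad \dot w_0-iw_N,\qquad \operatorname{Im}w_0(0).$$
Put $\mathrm{in}:=\operatorname{Re}w_0(0)$ and $\mathrm{out}:=\operatorname{Im}w_0(\pi)$. Inequality (7) follows from
$$\dot w_0-it^Nw_0=(\dot w_0-iw_N)+i\sum_{j=1}^Nt^{N-j}(w_j-tw_{j-1})$$
and
$$|w_0(\pi)-e^{i\pi t^N}w_0(0)|\le\sqrt\pi\,\|\dot w_0-it^Nw_0\|.$$
The required kernel element is $w_j=t^je^{it^N\tau}$.

Suppose that $f_1,f_2\in\mathcal R$ are represented with disjoint sets of unknowns. To represent $f_1f_2$, add the residual $\mathrm{in}_2-\mathrm{out}_1$ and use the forms $\mathrm{in}_1$ and $\mathrm{out}_2$. To represent $f_1+f_2$ or $(f_1,f_2)$, add the residual $\mathrm{in}_2-\mathrm{in}_1$ and use $\mathrm{in}_1$ with $\mathrm{out}_1+\mathrm{out}_2$ or $(\mathrm{out}_1,\mathrm{out}_2)$. Longer vectors are treated in the same way. In each case, (7) follows from the triangle inequality and polynomial growth, and a kernel element is obtained by scaling and joining the given ones. Thus, $\psi$ is representable.

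It remains to replace the factor $\langle t\rangle^N$ in (7) by $\langle t\rangle^{-1}$. Put $z_0:=\mathrm{out}(u)$. For $1\le j\le N$, add numerical unknowns $z_j,\tilde z_j\in\mathbb R^d$ and the residuals
$$e_j:=tz_j-\tilde z_j,\qquad \tilde e_j:=z_j+t\tilde z_j-z_{j-1}.$$
Since $te_j+\tilde e_j=\langle t\rangle^2z_j-z_{j-1}$, we have
$$|z_j-\langle t\rangle^{-2}z_{j-1}|\le\langle t\rangle^{-1}(|e_j|+|\tilde e_j|).$$
Together with (7), this gives, for the enlarged pencil,
$$\big|z_N-\langle t\rangle^{-2N}\psi(t)\,\mathrm{in}(u)\big|\le C\langle t\rangle^{-1}\|(A+tB)u\|.$$
Hence, (a) holds with $Zu:=z_N$. For (b), take a kernel element of the original pencil with $\mathrm{in}(u)=\langle t\rangle^{2N}$ and set $z_j=\langle t\rangle^{-2}z_{j-1}$, $\tilde z_j=tz_j$. □

The next lemma will remove the end-point terms.

**Lemma 4.** *On $Q_5$, there exist an integer quadratic functional $W$, a linear functional $\ell$, and integer linear combinations $U_0h,U_1h,U_2h$ of the components of $h$ and $\dot h$ such that*
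$$\|U_0h-\ell(h)\|^2+\|U_1h-\ell(h)\cos\tau\|^2+\|U_2h-\ell(h)\sin\tau\|^2\le CW(h).\tag{8}$$
*Moreover, $W(h)=0$ and $\ell(h)=1$ for some $h$.*

**Proof.** Write $h=(h_0,h_1,h_2)$, where $h_0$ is real and $h_1,h_2$ are complex. Put $\rho:=\dot h_1-2ih_1$ and
$$W(h):=\big(\|\dot h_0\|^2-\|h_0\|^2\big)+\big(\|\dot h_1-ih_1\|^2-\|h_1\|^2\big)+\|2\dot h_2-ih_2-3h_0+2\rho\|^2.$$
If $f\in H^1_0$ has first sine coefficient $c$, then its sine expansion gives
$$\|\dot f\|^2-\|f\|^2\ge\tfrac35\|f-c\sin\tau\|_{H^1}^2.$$
Apply this to $h_0$ and $e^{-i\tau}h_1$, and denote their first sine coefficients by $a\in\mathbb R$ and $b\in\mathbb C$. We see that all three terms of $W$ are nonnegative. Since $(\frac d{d\tau}-2i)(e^{i\tau}\sin\tau)=1$, we also obtain
$$\|h_0-a\sin\tau\|_{H^1}^2+\|\rho-b\|^2\le CW(h).$$

Let $\chi(\tau):=e^{-i(\tau-\pi/2)/2}$. The function $\chi(2\dot h_2-ih_2)$ is the derivative of $2\chi h_2$, so its integral vanishes. Further,
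$$\int_0^\pi\chi(\tau)(3a\sin\tau-2b)\,d\tau=4\sqrt2\,(a-b).\tag{9}$$
The third term of $W$ therefore gives $|a-b|^2\le CW(h)$. This proves (8) with $\ell(h):=a$, $U_0h:=\operatorname{Re}\rho$, $U_1h:=\dot h_0$, and $U_2h:=h_0$.

Finally, take $h_0=\sin\tau$ and $h_1=e^{i\tau}\sin\tau$, and let $h_2$ solve $2\dot h_2-ih_2=3\sin\tau-2$ with $h_2(0)=0$. By (9), $h_2(\pi)=0$. For this $h$, we have $W(h)=0$ and $\ell(h)=1$. □

**Theorem 1** (on the representation of integer points). *Let $g:\mathbb R^k\to\mathbb R^d$ be a polynomial mapping over $\mathbb K$, and let*
$$\Gamma:=\{v\,g(p)\mid v\in\mathbb R,\ p\in\mathbb Z^k\}\subset L^2([0,\pi];\mathbb R^d).$$
*There exist $n$, a quadratic mapping $M:Q_n\to\mathbb S$, and an operator $Zx=Z_1\dot x+Z_2x$, both with constant coefficients in $\mathbb K$, such that*

(a) *$\operatorname{dist}^2(Zx,\Gamma)\le C\lambda_{\min}(M(x))$ for all $x\in Q_n$;*

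(b) *for every $p\in\mathbb Z^k$, there is a sequence $(x_\nu)$ with $Zx_\nu\to g(p)$ in $L^2$ and $\lambda_{\min}(M(x_\nu))\to0$.*

**Proof.** Let $\kappa\ge1$ be an integer greater than the degree of $g$. If $p$ is an integer point nearest to $\xi(t)$, then Lemma 2(a) and the mean value theorem give
$$|t\,g(\xi(t))-t\,g(p)|\le C\eta(t)^\kappa.$$
Apply Lemma 3 to $\psi(t):=(t\,g(\xi(t)),\eta(t)^\kappa)$. We obtain a pencil $A+tB$ on some space $H^1([0,\pi];\mathbb R^r)$ and an end-point form $(Z',Z'')$ with values in $\mathbb R^d\times\mathbb R$. Every point $(z',z'')$ of $\mathbb R\psi(t)$ satisfies $\operatorname{dist}(z',\Gamma)\le C|z''|$. Consequently,
$$\operatorname{dist}(Z'u,\Gamma)\le C\big(\langle t\rangle^{-1}\|(A+tB)u\|+|Z''u|\big)\quad\text{for all }t,u.\tag{10}$$
By Lemmas 2(b) and 3(b), for every $p\in\mathbb Z^k$ there are $t_\nu$ and $u_\nu$ such that
$$(A+t_\nu B)u_\nu=0,\qquad (Z'u_\nu,Z''u_\nu)=\psi(t_\nu)/t_\nu\to(g(p),0).\tag{11}$$

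We now pass to fixed ends. Put $n:=11r$ and write $x\in Q_n$ as $(w,h',h'')$, where $w\in Q_r$ and $h',h''$ are $r$-tuples of elements of $Q_5$. We apply $\ell$ and $U_j$ to tuples componentwise and denote by $W(x)$ the sum of the values of $W$ on these $2r$ elements. Define
$$u(x):=w+\ell(h')+\ell(h'')\cos\tau.$$
By the last assertion of Lemma 4, every function in $H^1([0,\pi];\mathbb R^r)$ equals $u(x)$ for some $x$ with $W(x)=0$.

With an elementary operator (6), associate the operator
$$\widehat Ax:=A_1(\dot w-U_2h'')+A_2(w+U_0h'+U_1h'')+A_3(U_0h'+U_0h'')+A_4(U_0h'-U_0h'').$$
It is a constant-coefficient linear expression in $x$ and $\dot x$. By (8),
$$\|\widehat Ax-Au(x)\|^2\le CW(x).\tag{12}$$
Put $Z:=\widehat{Z'}$ and
$$M(x):=\begin{pmatrix}\|\widehat Ax\|^2&(\widehat Ax,\widehat Bx)_{L^2}\\(\widehat Ax,\widehat Bx)_{L^2}&\|\widehat Bx\|^2\end{pmatrix}+\big(W(x)+\|\widehat{Z''}x\|^2\big)I.$$
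Then
$$\lambda_{\min}(M(x))=\inf_{t\in\mathbb R}\frac{\|(\widehat A+t\widehat B)x\|^2}{\langle t\rangle^2}+W(x)+\|\widehat{Z''}x\|^2.$$
To obtain (a), substitute $u(x)$ in (10), apply (12) to $A,B,Z',Z''$, and take the infimum over $t$. The errors are uniform in $t$ because $(1+|t|)/\langle t\rangle\le\sqrt2$. To obtain (b), take $u_\nu$ from (11) and choose $x_\nu$ with $u(x_\nu)=u_\nu$ and $W(x_\nu)=0$. □

## 4. CONDITIONS FOR POINTS OF $\prec$-MINIMUM WITH THREE OR MORE CRITERIA

**Theorem 2** (on undecidability). *Let $\Sigma\subset\mathbb Z$ be recursively enumerable. There is a number $n$ with the following property. For every ordering cone $P\subset\mathbb R^m$ with $\dim P^+\ge3$, there exist integer quadratic mappings $F^0,F^1,F^2:Q_n\to\mathbb R^m$ such that, for $a\in\mathbb Z$, the mapping*
$$F_a:=F^0+aF^1+a^2F^2$$
*satisfies the sufficient condition* (2) *at zero if $a\notin\Sigma$ and violates the necessary condition* (1) *at zero if $a\in\Sigma$.*

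**Proof.** Take $D$ from (4) and apply Theorem 1 with $\mathbb K=\mathbb Q$ to
$$g(b,q):=(1,\ b,\ D(b,q)).$$
Write $Zx=(z_1,z_2,z_3)$. Fix an integer $c\ge30C$, where $C$ is the constant in Theorem 1(a), and define
$$M_a(x):=c(1+a^2)M(x)+\big(3\|z_2-az_1\|^2+3\|z_3\|^2-\|z_1\|^2\big)I.$$

Suppose that $a\notin\Sigma$. Then $|b-a|+|D(b,q)|\ge1$ at all integer points. Hence, every $\gamma\in\Gamma$ satisfies $|\gamma_1|\le|\gamma_2-a\gamma_1|+|\gamma_3|$, and therefore
$$\|z_1\|\le\|z_2-az_1\|+\|z_3\|+(3+|a|)\operatorname{dist}(Zx,\Gamma).$$
Square this inequality and use Theorem 1(a) together with $(3+|a|)^2\le10(1+a^2)$. The result is $\lambda_{\min}(M_a(x))\ge0$ for all $x$.

If $a\in\Sigma$, Theorem 1(b) provides a sequence with $Zx_\nu\to(1,a,0)$ and $\lambda_{\min}(M(x_\nu))\to0$. Then $\lambda_{\min}(M_a(x_\nu))\to-\pi$.

Multiply $M_a$ by a positive integer independent of $a$ to clear denominators, and put $\Phi_a(x,s):=M_a(x)+V(s)$. Denote the domain of $\Phi_a$ by $Q_n$. By Lemma 1,
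$$\Phi_a(Q_n)=\mathcal N\ \text{ if }a\notin\Sigma,\qquad \Phi_a(Q_n)=\mathbb S\ \text{ if }a\in\Sigma.\tag{13}$$

Consider the linear mappings $E:\mathbb S\to\mathbb R^m$ such that $E(I)\in\operatorname{int}P$ and every nonzero $X$ with $E(X)\in\operatorname{cl}P$ is positive definite. They are injective. They form an open set, because the matrices of unit norm that are not positive definite form a compact set.

This open set is nonempty. Indeed, choose $y_0\in\operatorname{int}P$ and linearly independent $y_1^*,y_2^*,y_3^*\in P^+$ with $y_i^*(y_0)=1$. Choose vectors $e_j$ with $y_i^*(e_j)=\delta_{ij}$ and $e_1+e_2+e_3=y_0$. Take a basis $X_1,X_2,X_3$ of $\mathbb S$ consisting of positive definite matrices with sum $I$, and put $E(X_j):=e_j$. If $E(X)\in\operatorname{cl}P$, then the coordinates $y_i^*(E(X))$ of $X$ in this basis are nonnegative, as required.

We can therefore choose such an $E$ with rational and, after scaling, integer entries. Put $F_a:=E\circ\Phi_a$. If $a\notin\Sigma$, then $DF_a(0)=E(\mathcal N)$ by Proposition 1 and (13), and this cone meets $-\operatorname{cl}P$ only at zero. If $a\in\Sigma$, then $DF_a(0)$ contains the vector $-E(I)\in-\operatorname{int}P$. □

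**Corollary 1.** *There is a number $n$ such that, for any fixed $P$ with $\dim P^+\ge3$, each of the following properties of an integer quadratic mapping $F:Q_n\to\mathbb R^m$ at zero is undecidable: condition* (1)*, condition* (2)*, condition* (3)*, and local weak, ordinary, or strong $\prec$-minimality.*

To see this, take a nonrecursive $\Sigma$ in Theorem 2. Each listed property follows from (2) and implies (1).

**Corollary 2.** *For integer quadratic mappings with three components, weak Pareto minimality of zero is $\Pi^0_1$-complete, even if every criterion satisfies the Legendre condition. When zero is not a weak minimum, the least degree of a vector sine polynomial making all three criteria negative has no computable upper bound in terms of the data.*

**Proof.** Sine polynomials with rational coefficients are dense in $Q_n$, and the values of $F$ on them are computable. Hence, nonminimality is recursively enumerable. Completeness follows from Theorem 2 with a complete set $\Sigma$.

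To ensure the Legendre condition, replace $F_i(x)$ by $F_i(x)+c\|\dot x-v\|^2$, where $v\in Q_n$ is a new unknown and $c$ is a large integer computed from the coefficients. Since $Q_n$ is dense in $L^2$, this does not affect weak minimality.

A computable bound on the degree would reduce the problem to finitely many polynomial inequalities over $\mathbb Q[\pi]$. These are decidable by Tarski's theorem, because $\pi$ is computable and transcendental. □

**Corollary 3.** *For three integer quadratic functionals $f_0,f_1,f_2$, it is undecidable whether their joint range is convex, whether it equals $\mathbb R^3$, and whether zero is a local solution of the isoperimetric problem*
$$f_0(x)\to\min,\qquad f_1(x)=f_2(x)=0.$$

This follows from (13) with $f_0=(\Phi_a)_{11}$, $f_1=(\Phi_a)_{11}-(\Phi_a)_{22}$, and $f_2=(\Phi_a)_{12}$.

Theorem 1 also shows how complicated the cone of derivative vectors can be.

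**Theorem 3** (on the universality of derivative cones). *For every nonempty closed cone $K\subset\mathbb R^d$, not necessarily convex, there exist $n$ and a quadratic mapping $F:Q_n\to\mathbb R^d\times\mathbb S$ with real coefficients such that*
$$DF(0)\cap(\mathbb R^d\times\{0\})=K\times\{0\}.$$

**Proof.** For $K=\{0\}$, take $F=0$. Otherwise, choose unit vectors $e_\nu\in K$ such that every unit vector of $K$ is a partial limit of $(e_\nu)$. Let $c_\nu\in\mathbb Z^d$ be a point nearest to $(\nu+1)e_\nu/3$, and put
$$\alpha:=3\sum_{\nu\ge1}\frac{c_\nu}{(\nu+1)!}.$$
After multiplication by $\nu!$, the terms with index less than $\nu$ belong to $3\mathbb Z^d$, and those with index greater than $\nu$ have sum $O(1/\nu)$. Thus,
$$\operatorname{dist}(\nu!\,\alpha-e_\nu,\ 3\mathbb Z^d)\to0.\tag{14}$$

Let $D$ correspond by (4) to the set of factorials. For $(b,p,q)\in\mathbb Z\times\mathbb Z^d\times\mathbb Z^l$, put $w:=b\alpha-3p$ and
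$$g(b,p,q):=\big(b,\ bw,\ b(|w|^2-1),\ bD(b,q),\ 1\big).$$
Apply Theorem 1 with $\mathbb K=\mathbb R$. Write $Zx=(z_0,z',z'')$, where the three parts take values in $\mathbb R$, $\mathbb R^d$, and $\mathbb R^3$. Define
$$F(x,s):=\Big(\int_0^\pi z_0z'\,d\tau,\ \ M(x)+\|z''\|^2I+V(s)\Big)$$
and $\mu(x):=\lambda_{\min}(M(x))+\|z''\|^2\ge0$. By Example 1, the matrix component of $F(x,s)$ has largest eigenvalue at least $\mu(x)$, and it equals $\mu(x)I$ for a suitable $s$.

Let $e\in K$ be a unit vector. By (14), the point $(1,e,0)$ is a limit of vectors $g(b,p,q)/b$ with $b=\nu!$. Theorem 1(b) and scaling give a sequence along which $Zx\to(1,e,0)$ and $\mu(x)\to0$. Hence, $(\pi e,0)\in DF(0)$, and so $K\times\{0\}\subset DF(0)$.

Conversely, suppose that $F(x,s)\to(y,0)$ along a sequence, where $y\ne0$. We omit the index of the sequence. Then $\mu(x)\to0$, so Theorem 1(a) gives $Zx=v\,g(b,p,q)+o(1)$ in $L^2$ for some real $v$ and integer $b,p,q$. Put $\beta:=vb$. Since $\|z''\|\to0$,
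$$\beta(|w|^2-1)\to0,\qquad \beta D(b,q)\to0,\qquad v\to0.$$
If $\beta\to0$ along a subsequence, then $|\beta w|^2=\beta^2+\beta^2(|w|^2-1)\to0$. In this case $z_0,z'\to0$, which contradicts $y\ne0$.

Thus, $|\beta|$ is eventually bounded away from zero. It follows that $|w|\to1$, $|b|\to\infty$, and eventually $D(b,q)=0$. Therefore, $b=\nu!$ with $\nu\to\infty$. Since $|w-e_\nu|\le2+o(1)$, relation (14) implies $w-e_\nu\to0$. Finally,
$$\int_0^\pi z_0z'\,d\tau=\pi\beta^2(e_\nu+o(1)).$$
Hence, $y/|y|$ is a limit of vectors $e_\nu$, and $y\in K$. □

For a nonempty closed set $G\subset\mathbb R^d$, apply Theorem 3 to the closed cone generated by $G\times\{1\}$. We find that $G$ is exactly the set of limit values of $d$ quadratic criteria along sequences on which four further quadratic functionals tend to $1,0,0,0$.

## 5. PROBLEMS WITH TWO CRITERIA AND REGULAR PROBLEMS

Schanuel's conjecture asserts that $\mathbb Q(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k$ whenever $z_1,\dots,z_k\in\mathbb C$ are linearly independent over $\mathbb Q$. Let $\mathcal T$ be the first-order theory of the ordered real field with $\exp$ and the restrictions of $\sin$ and $\cos$ to $[0,4]$. Macintyre and Wilkie [15] proved that the conjecture implies the decidability of $\mathcal T$.

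The number $\pi$ is definable in this theory. So is the matrix exponential on any ball of given integer radius, by a formula computable from the radius. Indeed, the addition formulas define the complex exponential on bounded discs. The graph of the matrix exponential is then obtained as the closure of the set of pairs $(U\Delta U^{-1},Ue^\Delta U^{-1})$ with $\Delta$ diagonal.

We will use the classical Legendre–Jacobi criterion in the following form (see [16, Ch. 2; 17, Ch. 16]). Consider the functional
$$J=\int_0^\pi(u^{\mathsf T}Ru+2u^{\mathsf T}Sx+x^{\mathsf T}Tx)\,d\tau,\qquad \dot x=Ax+Bu,\quad x(0)=x(\pi)=0,\tag{15}$$
where $u\in L^2$, all the matrices are constant, $R$ and $T$ are symmetric, and the pair $(A,B)$ is controllable. Suppose that $R$ is invertible. Then $J$ is nonnegative if and only if $R$ is positive definite and the upper right block of $e^{\tau H}$ is nonsingular for $0<\tau<\pi$, where
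$$H:=\begin{pmatrix}A-BR^{-1}S&BR^{-1}B^{\mathsf T}\\T-S^{\mathsf T}R^{-1}S&-(A-BR^{-1}S)^{\mathsf T}\end{pmatrix}.$$
Conditions on matrices of size zero are regarded as satisfied.

**Theorem 4** (on conditional decidability). *Assume Schanuel's conjecture. Then weak Pareto minimality of zero is decidable, uniformly in $n$ and $m$, for integer quadratic mappings $F:Q_n\to\mathbb R^m$ in each of the following cases:*

(a) *$m\le2$;*

(b) *every criterion satisfies the strengthened Legendre condition.*

**Proof.** (a) Repeating a criterion if necessary, assume that $m=2$. The cone $F(Q_n)$ is convex by Dines' theorem [3]. By separation, zero is a weak minimum if and only if $J_\lambda:=\lambda F_1+(1-\lambda)F_2$ is nonnegative for some $\lambda\in[0,1]$. Each $J_\lambda$ has the form (15) with $\dot x=u$.

We first remove the degeneracy of $R$ by a version of the well-known Goh transformation. Suppose that $R$ in (15) is singular. Choose control coordinates $u=(\tilde u,v)$ so that the last basis vector $e$ lies in $\ker R$. Then $v$ enters the integrand only through a term $2v\,c^{\mathsf T}x$. There are three cases.

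If $Be=0$ and $c\ne0$, controllability provides an admissible trajectory with $c^{\mathsf T}x\not\equiv0$. Taking for $v$ a large negative multiple of $c^{\mathsf T}x$, we get $J<0$ and stop.

If $Be=0$ and $c=0$, we delete $v$.

If $Be\ne0$, choose state coordinates $x=(\tilde x,w)$ with last basis vector $Be$. The equation for $\tilde x$ does not contain $v$, and the equation for $w$ expresses $v$ as $\dot w$ plus a linear function of $(x,\tilde u)$. After this substitution, $\dot w$ occurs in the integrand only in a term $2\dot w(\tilde c^{\mathsf T}\tilde x+\gamma w)$. Integration by parts replaces this term by $-2w\,\tilde c^{\mathsf T}\dot{\tilde x}$, which is a quadratic form in $(\tilde x,w,\tilde u)$. We obtain a controllable problem (15) with state $\tilde x$ and control $(\tilde u,w)$. Allowing $w\in L^2$ instead of $w\in H_0^1$ does not affect nonnegativity, since a dense subspace has dense intersection with any closed subspace of finite codimension.

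Each step lowers the sum of the state and control dimensions. Thus, the procedure either detects a negative value or ends with an invertible $R$. It uses only linear algebra, so it can be applied to $J_\lambda$ over the field of rational functions of $\lambda$. The result is valid for all $\lambda\in[0,1]$ outside a computable finite set $\Lambda$ of algebraic numbers, consisting of the zeros and poles of the nonzero entries and determinants encountered.

For each $\lambda\in\Lambda$, run the procedure separately over the number field $\mathbb Q(\lambda)$. If it does not detect a negative value, the Legendre–Jacobi criterion expresses the nonnegativity of $J_\lambda$ by a sentence of $\mathcal T$, which we can decide. If one of these functionals is nonnegative, zero is a weak minimum.

Otherwise, for each $\lambda\in\Lambda$, find by enumeration a rational sine polynomial $x$ with $J_\lambda(x)<0$. Then find an open interval with rational ends that contains $\lambda$ and on which this inequality persists. Removing these intervals from $[0,1]$ leaves finitely many closed intervals disjoint from $\Lambda$. On them, either the procedure has already excluded nonnegativity, or $H(\lambda)$ is a rational matrix function without poles and hence has a computable bound. In the latter case, the existence of a value of $\lambda$ satisfying the Legendre–Jacobi criterion is a sentence of $\mathcal T$.

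(b) Let $Q^{(N)}\subset Q_n$ consist of the functions vanishing at all the points $j\pi/N$. On this subspace, $\|x\|\le\|\dot x\|/N$. We can therefore compute an $N$ such that every $F_i$ is coercive on $Q^{(N)}$.

Suppose that $F_i(x)<0$ for all $i$. The function $\max_iF_i$ is continuous, convex, and coercive on $x+Q^{(N)}$, so it attains a negative minimum at some $\bar x$. There is a vector $\lambda$ in the standard simplex such that the derivative of $\sum_i\lambda_iF_i$ at $\bar x$ vanishes on $Q^{(N)}$. Consequently, on each of the $N$ subintervals, $\zeta=(\bar x,\dot{\bar x})$ satisfies the Euler system $\dot\zeta=K(\lambda)\zeta$. Here $K(\lambda)$ is rational in $\lambda$ and has no poles on the simplex.

Thus, zero fails to be a weak minimum if and only if there exist $\lambda$ in the simplex and initial vectors $\zeta_1,\dots,\zeta_N$ such that the corresponding arcs join into a continuous function with zero ends and
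$$\sum_{j=1}^N\zeta_j^{\mathsf T}\Big(\int_0^{\pi/N}e^{\tau K^{\mathsf T}}L_i\,e^{\tau K}\,d\tau\Big)\zeta_j<0,\qquad i=1,\dots,m.$$
Here $L_i$ denotes the matrix of the $i$th integrand. The integral equals $e^{\pi K^{\mathsf T}/N}$ times the upper right block of
$$\exp\left(\frac\pi N\begin{pmatrix}-K^{\mathsf T}&L_i\\0&K\end{pmatrix}\right).$$
All the matrices under the exponential sign have computable bounds. The condition is therefore a sentence of $\mathcal T$. □

By Corollary 2, the bound $m\le2$ in case (a) cannot be raised, and the strengthened Legendre condition in case (b) cannot be replaced by the ordinary one.
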